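# Supermodular Q Functions in Dynamic Bayesian Persuasion: Exact Conditions and Optimal Monotone Signaling for a Best-Responding Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dynamic Bayesian persuasion an informed principal, such as a lead vehicle, steers a far-sighted agent, such as a connected vehicle, by disclosing information. Paul and Aprem state conditions under which the principal's average reward Q function is supermodular. Their theorem takes the agent's response as given, so it does not describe the best strategy that the agent is willing to follow. We obtain four results. (i) We characterize the prescribed agents for which supermodularity holds. The stated conditions suffice exactly when the agent ignores the state or ignores the signal. (ii) We remove the assumption on the agent's response. For a best-responding agent and any number of actions, the incentive-constrained problem has a supermodular Q function. A monotone rule with one bit of memory is optimal among all history-dependent strategies. (iii) Without that bit, both supermodularity and monotonicity can fail at the optimum. (iv) Against a learning agent with regret $r$ over $T$ steps, a monotone strategy loses $O(\sqrt{rT})$, and in general no strategy does better.

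## I. Introduction

A lead vehicle that sees the traffic ahead can influence the lane choices of a connected vehicle by deciding what to tell it. The two have different goals, and the connected vehicle follows advice only when doing so pays in the long run. This is a dynamic form of Bayesian persuasion [2], [3]. Its variables are naturally ordered: speed, traffic quality and lane all run from low to high. One therefore hopes that a threshold strategy is optimal.

Paul and Aprem [1] approach this through supermodularity. Their main result, [1, Theorem 1], asserts that under six assumptions (A1)–(A6) the principal's Q function is supermodular in state and signal, and in external state and signal. Assumption (A6) prescribes how the agent reacts to signals. A Bayesian agent's reaction, however, changes with the signaling strategy. The theorem thus leaves open whether any structure survives the incentive constraints.

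This paper answers that question. Its contributions are:

1. **Exact conditions for a prescribed agent.** Theorem 1 characterizes the monotone agents for which the conclusion of [1, Theorem 1] holds. The statement in [1] lacks a hypothesis. Once it is added, (A6) is necessary and sufficient.
2. **Supermodularity for a best-responding agent.** Theorem 2, the main result, drops (A6), weakens (A1) and (A3), and does not need the missing hypothesis. It uses instead the conditions that [1] already places on the agent's reward. It gives a supermodular Q function and a monotone rule that is exactly optimal over all history-dependent strategies. The principal only has to remember whether the agent has disobeyed.
3. **Necessity of memory.** Theorem 3 shows that these conclusions fail for memoryless strategies, even under all the assumptions together.
4. **Learning agents.** Theorem 4 makes obedience strictly optimal at an arbitrarily small cost, and gives the optimal order of loss against a learning agent.

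## II. Related Work

*a) Far-sighted agents.* Gan et al. [3] show, by a reduction from independent set, that optimal Markovian signaling is hard to approximate. They also enforce obedience by threatening to stop all disclosure. Bernasconi et al. [4] use the same threat over a finite horizon. They show that history dependence helps, and compute approximately persuasive strategies that track a promised reward. We borrow the threat from these papers. Reducing a patient player's incentives to a bound on average payoff is the idea behind folk theorems for stochastic games [5].

*b) Monotone persuasion.* In the one-shot problem, Mensch [6] proves that supermodular preferences make a monotone signal optimal when there are two actions. Richer action sets need further conditions, and optimal signals can be nonmonotone [6], [7].

*c) Structural results for MDPs.* The induction that gives a supermodular Q function in a Markov decision process (MDP) is classical [8], [9]. Krishnamurthy [10] extends it to interval dominance. For an MDP with one constraint, the Lagrangian method and randomization in a single state appear in [11], [12]. Mixtures of monotone policies appear in [13]. Lemmas 1 and 2 adapt these arguments.

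*d) Learning agents.* Lin and Chen [14] prove tight square-root bounds for repeated principal–agent problems without a controlled state. Theorem 4 is an analogue for a far-sighted agent. Its lower bound uses their idea of an agent that errs at random.

*e) What is new.* To our knowledge, earlier work does not establish supermodularity or monotonicity at the incentive-constrained optimum when the agent is far-sighted and controls the state. The characterization in Theorem 1, and the failure of memoryless strategies within the supermodular class, also appear to be new.

### Outline

Section III gives the model and Section IV the structural results. Section V gives the algorithm and treats learning agents. Section VI solves a lane selection example, and Section VII concludes. All proofs are in the Appendix.

## III. Problem Formulation

### A. System model

The states $\mathcal S=\{0,\dots,S\}$, external states $\Theta$, actions $\mathcal A=\{0,\dots,A\}$ and signals $\mathcal G$ are finite and totally ordered. At each step both players see the state $s$. The principal alone sees a fresh draw $\theta\sim\mu_s$ and sends a signal $g$. The agent takes an action $a$, which the principal observes. They receive $R_P(s,\theta,a)$ and $R_A(s,\theta,a)$, and the next state is drawn from $P(\cdot|s,a)$. We write $Pv(s,a)=\sum_{s'}P(s'|s,a)v(s')$.

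Like [1], we make an ergodicity assumption throughout:

- **(C)** For every $f:\mathcal S\to\mathcal A$, the matrix $P(s'|s,f(s))$ is irreducible.

### B. Principal's Q function for a prescribed agent

A prescribed agent plays $a$ with probability $\rho(a|s,g)$. Put $\bar\rho_k(s,g)=\sum_{a\ge k}\rho(a|s,g)$. The agent is *monotone* if every $\bar\rho_k$ is increasing in $s$ and $g$. It is *obedient* if $\mathcal G=\mathcal A$ and $a=g$.

The principal's optimal Q function, relative value $v$ and average reward $J$ solve

$$
\begin{aligned}
Q_P(s,\theta,g)&=\sum_a\rho(a|s,g)\big[R_P(s,\theta,a)+Pv(s,a)\big]-J,\\
v(s)&=\sum_\theta\mu_s(\theta)\max_g Q_P(s,\theta,g).
\end{aligned}\tag{1}
$$

Replacing the maximum by the average under a Markovian strategy $\pi(g|s,\theta)$ defines $Q_P^\pi$. We call a Q function *supermodular* if it is supermodular in $(s,g)$ for each $\theta$ and in $(\theta,g)$ for each $s$.

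### C. Best-responding agent

The principal commits to a strategy $\sigma$, which may use any finite signal alphabet and the whole history. The agent's policy may use the whole history except the current $\theta$.

Let $U_P^T$ and $U_A^T$ be the expected total rewards over $T$ steps. Player $i$'s payoff is $\liminf_T U_i^T/T$. A *best response* maximizes the agent's payoff. A strategy *earns* $J$ if some best response gives the principal payoff $J$. Section V removes this favourable tie-breaking.

### D. Recommendation rules and incentive compatibility

A *rule* is a map $\pi:\mathcal S\times\Theta\to\Delta(\mathcal A)$. Its average rewards under obedience are $J_P(\pi)$ and $J_A(\pi)$.

A rule is *ordered* if, for distinct pairs $(s,\theta)\le(s',\theta')$, no action it uses at the first exceeds an action it uses at the second. An ordered rule is increasing in $s$ and $\theta$ in the monotone likelihood ratio (MLR) order. A rule is *persuasive without memory* if obedience is a best response when the rule is used at every step.

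The strategy $\sigma(\pi,\eta)$ adds one bit of memory, initially *on*.

- When on, it recommends $g\sim\pi(\cdot|s,\theta)$, and turns off if the agent plays $a\ne g$.
- When off, it sends a blank signal, and turns on for the next step with probability $\eta$.

Let $\underline J$ be the agent's optimal average reward without information, and let $\overline J=\max_\pi J_A(\pi)$. For $\lambda\ge0$, let $Q_\lambda$, $v_\lambda$ and $L(\lambda)$ solve (1) for the obedient agent and the reward $R_P+\lambda R_A$. For $c\in[\underline J,\overline J]$ define

$$F(c)=\min_{\lambda\ge0}\,[L(\lambda)-\lambda c],\tag{2}$$

and let $\lambda_c$ be the least minimizer. Put

$$J^*=F(\underline J),\qquad \lambda^*=\lambda_{\underline J},\qquad Q^*=Q_{\lambda^*}.$$

Thus $Q^*$ is the principal's Q function when the agent's incentive constraint has price $\lambda^*$.

## IV. Structural Results

The assumptions of [1] are as follows. "Increasing" is meant weakly.

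- **(A1)** $R_P$ is increasing in $s$, $\theta$ and $a$.
- **(A2)** $R_P$ is supermodular in $(s,a)$ and in $(\theta,a)$.
- **(A3)** $\mu_s$ is MLR increasing in $s$.
- **(A4)** $P(\cdot|s,a)$ is stochastically increasing in $s$.
- **(A5)** Every tail sum $\sum_{s'\ge j}P(s'|s,a)$ is supermodular in $(s,a)$.
- **(A6)** The agent is monotone and every $\bar\rho_k$ is supermodular in $(s,g)$.
- **(B1)** $R_A$ is increasing in $s$ and $\theta$.
- **(B2)** $R_A$ is supermodular in $(s,a)$ and in $(\theta,a)$.

We also use two weaker assumptions and one additional assumption.

- **(A1′)** $R_P$ is increasing in $s$ and $\theta$.
- **(A3′)** $\mu_s$ is stochastically increasing in $s$.
- **(A7)** $P(\cdot|s,a)$ is stochastically increasing in $a$.

### A. Exact conditions for a prescribed agent

Assumptions (A1)–(A6) alone do not give supermodularity. Take $\mathcal S=\mathcal A=\mathcal G=\{0,1\}$, a state-independent prior, $R_P=s$, $P(1|s,a)=3/4-a/2$, and the agent $a=sg$. All six assumptions hold. If $\pi$ sends signal 1 in state 1 with probability $q$, then $v(1)-v(0)=2/(2+q)$, and

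$$Q_P^\pi(s,\theta,g)=s-\frac{sg}{2+q}+\text{const}.$$

This is strictly submodular in $(s,g)$ for every $\pi$.

The proof in [1] needs the continuation value to increase with the action. Assumption (A7) provides this, and the driving example of [1] satisfies it. The next theorem settles both cases.

**Theorem 1.** *Fix $\mathcal S,\Theta,\mathcal A,\mathcal G$ with $|\mathcal S|\ge3$, and a monotone agent $\rho$.*

*(a) $Q_P$ is supermodular in every model satisfying (A1)–(A5) if and only if $\rho$ does not depend on $s$ or does not depend on $g$.*

*(b) $Q_P$ is supermodular in every model satisfying (A1)–(A5) and (A7) if and only if (A6) holds.*

*For sufficiency, (A3) can be weakened to (A3′) in both parts, and (A1) to (A1′) in part (a).*

Condition (A6) is restrictive. Consider a deterministic agent with two actions whose action switches between signals $g$ and $g+1$ in some state. Then (A6) forces the same switching point in every higher state. By part (b), no general theorem about prescribed agents can avoid this restriction. We therefore let the agent best respond.

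### B. Supermodularity for a best-responding agent

**Theorem 2 (main result).** *Assume (A1′), (A2), (A3′), (A4), (A5), (B1) and (B2).*

*(a) No strategy earns more than $J^*$.*

*(b) $Q^*$ is supermodular.*

*(c) There is an ordered rule $\pi^*$, greedy for $Q^*$, such that obedience is a best response to $\sigma(\pi^*,0)$ and gives the principal exactly $J^*$. The rule is deterministic except at one pair $(s,\theta)$ at most, where it mixes two actions. For rational data it can be computed in polynomial time.*

*(d) If (A1) and (A7) also hold, then the principal's own Q function $Q_P^{\pi^*}$ for the obedient agent is supermodular too.*

*(e) If the supermodularity in (A2) is strict, every selection from $\arg\max_aQ^*(s,\theta,a)$ is increasing in $s$ and $\theta$. Moreover, under any strategy and best response that give the principal $J^*$, the action lies outside this set in only $o(T)$ of the first $T$ steps, in expectation.*

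So in each state it is optimal to cut $\Theta$ into intervals and recommend higher actions on higher intervals. The cut points fall as the state rises. Unlike the one-shot result of [6], this needs no extra condition when there are more than two actions.

Part (d) is the conclusion of [1, Theorem 1], now at the incentive-constrained optimum. Part (e) says that monotone behaviour is also necessary for optimality.

### C. Necessity of the memory bit

Let $\mathcal M$ be the class of models with two actions, two equally likely external states, $R_P=a$ and positive transition probabilities that satisfy (A1)–(A5), (A7), (B1) and (B2). Note that the obedient agent satisfies (A6).

**Theorem 3.** *Let $0<\zeta<1/8$.*

*(a) Some five-state model in $\mathcal M$ has $J^*\ge1/4$, while no Markovian strategy earns more than $\zeta$.*

*(b) In some seven-state model in $\mathcal M$, there is a rule that is persuasive without memory and has $J_P\ge1/8$. Yet for every rule $\pi$ that is persuasive without memory and has $J_P(\pi)>\zeta$, the function $Q_P^\pi$ is not supermodular and $\pi$ is not stochastically increasing in $s$.*

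*(c) For every $\epsilon>0$, approximating the optimal Markovian payoff within a factor $|\mathcal S|^{1-\epsilon}$ is NP-hard on $\mathcal M$.*

The softmax of a supermodular function is MLR increasing [1, Lemma 1]. By (b), a search restricted to persuasive rules of that form can lose an unbounded factor, even relative to the best memoryless rule.

## V. Structured Design for a Learning Agent

In this section rewards are scaled to $[0,1]$. Let $H$ bound the span of both players' relative values under all rules. It is finite by (C), continuity and compactness.

**Algorithm 1: Monotone persuasive signaling.** The input is the model and a margin $\delta\in[0,\overline J-\underline J]$.

1. Set $c=\underline J+\delta$ and compute $\lambda_c$.
2. Let $f^+(s,\theta)$ be the largest maximizer of $Q_\lambda(s,\theta,\cdot)$ for $\lambda$ just above $\lambda_c$. If $\lambda_c=0$, set $\pi_c=f^+$ and go to step 5.
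3. Define $f^-$ in the same way for $\lambda$ just below $\lambda_c$.
4. Move from $f^-$ to $\max(f^-,f^+)$ and then to $f^+$, through increasing maps, one pair $(s,\theta)$ at a time. At a step where $J_A$ crosses $c$, randomize to obtain $\pi_c$ with $J_A(\pi_c)=c$.
5. Output $\sigma_\delta=\sigma(\pi_c,\eta)$ with $\eta=\delta/(6H+4)$.

The case $\delta=0$ gives the strategy of Theorem 2. For $\delta>0$ disobedience is eventually forgiven, which matters for an agent that explores.

The *regret* of an agent's policy is the amount by which $U_A^T$ falls short of its maximum against the committed strategy. Let $Q_A(s,g,a)$ be the agent's optimal action value after recommendation $g$. Constants in $O(\cdot)$ depend only on the model.

**Theorem 4.** *Under the assumptions of Theorem 2, let $0<\delta\le\overline J-\underline J$.*

*(a) Under $\sigma_\delta$ we have $Q_A(s,g,g)\ge Q_A(s,g,a)+1/2$ for all $a\ne g$. This holds for the average reward criterion and for every discount factor $\gamma\in[1-\eta,1)$. Obedience gives the principal average reward at least $J^*-\lambda_{\overline J}\,\delta$.*

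*(b) Against any policy with regret at most $r$, the strategy $\sigma_\delta$ gives*

$$U_P^T\ge TJ^*-O\big(\delta T+(r+1)/\delta\big).$$

*For $1\le r\le T$, the choice $\delta=(\overline J-\underline J)\sqrt{r/T}$ makes the loss $O(\sqrt{rT})$.*

*(c) Suppose that $\lambda^*>0$, and that some optimal stationary policy of the uninformed agent gives the principal $J^*-\kappa$ with $\kappa>0$. Then for every strategy and all $1\le r\le T$, some policy with regret at most $r$ gives*

$$U_P^T\le TJ^*-\min(\lambda^*,\kappa)\sqrt{rT}+O(1).$$

## VI. Numerical Example: Bayesian Persuasive Driving

We use the two-speed transition diagram of [1], namely $P(1|s,a)=0.1+0.1s+0.6a$. Here $s=1$ is high speed and $a=1$ is the fast lane. Traffic is congested ($\theta=0$) or free ($\theta=1$) with equal probability.

Take $R_P=a$ and $R_A=a\,\psi(s,\theta)$, with $\psi$ as in the table. An uninformed driver stays in the slow lane, so $\underline J=0$. At $\lambda=3/8$, equation (1) is solved by $v_\lambda(1)-v_\lambda(0)=5/6$ and $L(\lambda)=31/48$.

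| $(s,\theta)$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $\psi$ | $-6$ | $-1$ | $-4$ | $3$ |
| $Q_\lambda(s,\theta,1)-Q_\lambda(s,\theta,0)$ | $-3/4$ | $9/8$ | $0$ | $21/8$ |
| Probability that $\pi^*$ recommends the fast lane | $0$ | $1$ | $7/13$ | $1$ |

The middle row increases in $s$ and $\theta$, as Theorem 2 requires. Under $\pi^*$, high speed has stationary probability $13/24$, which gives $J_A=0$ and $J_P=31/48$. Hence $J^*=31/48$.

This rule relies on the memory bit. Under obedience, high speed is worth $5/4$ more to the driver than low speed. Without the bit, a slow driver told to take the fast lane would gain $-1+0.6\cdot 5/4=-1/4$ by obeying, and would refuse.

## VII. Conclusion

For a prescribed agent, supermodularity of the principal's Q function holds only under narrow conditions, which we have identified exactly. For a best-responding agent it follows from assumptions on rewards, priors and transitions alone. It then yields an exactly optimal monotone strategy, provided the principal keeps one bit of memory. Our principal knows the model and observes the agent's actions. We have not treated a principal who must learn the model.

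## Appendix

### A. Basic definitions and standard facts

A function $q(x,a)$ is *supermodular* if $q(x,a+1)-q(x,a)$ is increasing in $x$. Its largest maximizer in $a$ is then increasing in $x$. If the differences are strictly increasing, every selection of maximizers is increasing [8].

One distribution is *stochastically larger* than another if all its tail sums are at least as large. Equivalently, it gives every increasing function at least as large a mean. The MLR order implies this order. We write $e_j$ for the unit mass at $j$.

We use the following facts about a finite MDP in which every stationary policy is irreducible [9, Ch. 8].

- **(F1)** The average reward optimality equation has a solution $(J,v)$, where $J$ is the optimal average reward and $v$ is unique up to a constant. The difference $v(s)-v(0)$ is the limit, as $\gamma\uparrow1$, of the same difference of discounted optimal values.
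- **(F2)** A stationary policy is optimal if and only if it is greedy for $v$. The solution can be computed by linear programming.

These facts apply to (1), with state $s$ and with maps $\Theta\to\mathcal G$ as decisions. Accordingly, *greedy* means using only maximizers at every pair with $\mu_s(\theta)>0$. Evaluating a fixed rule is the case of a single decision.

### B. Preservation of supermodularity

**Lemma 1.** *Assume (A1′), (A2), (A3′) and (A4)–(A6). Suppose that either (i) $\rho$ does not depend on $s$, or (ii) (A1) and (A7) hold. Then $Q_P$ is supermodular. In case (ii), so is $Q_P^\pi$ for every $\pi$ that is stochastically increasing in $s$ and $\theta$.*

*Proof.* Let $v$ be increasing, let $0<\gamma\le1$, and put $W=R_P+\gamma Pv$. Up to a constant, $Pv$ is a nonnegative combination of tail sums of $P$. Hence $W$ is increasing in $(s,\theta)$, and so is

$$W_k(s,\theta)=W(s,\theta,k)-W(s,\theta,k-1).$$

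In case (ii) we also have $W_k\ge0$.

Put $Q=\sum_a\rho(a|s,g)W(s,\theta,a)$ and $D_s(g,k)=\bar\rho_k(s,g+1)-\bar\rho_k(s,g)\ge0$. Summation by parts gives

$$Q(s,\theta,g)=W(s,\theta,0)+\sum_{k\ge1}\bar\rho_k(s,g)W_k(s,\theta),\tag{3}$$

$$Q(s,\theta,g+1)-Q(s,\theta,g)=\sum_{k\ge1}D_s(g,k)W_k(s,\theta).\tag{4}$$

Each term in (4) is increasing in $(s,\theta)$. In case (i), this is because $D_s$ is nonnegative and independent of $s$. In case (ii), both factors are nonnegative and increasing. So $Q$ is supermodular.

The function $Q$ is also increasing in $(s,\theta)$. In case (i) it averages $W$ with fixed weights. In case (ii) this follows from (3), which also shows that $Q$ is increasing in $g$. Hence $\max_gQ$ is increasing in $(s,\theta)$, and in case (ii) so is the average of $Q$ under $\pi$. By (A3′), their means under $\mu_s$ are increasing in $s$.

The discounted Bellman operators therefore preserve increasing functions, so their fixed points are increasing. By (F1) the relative value is increasing. Now apply (4) with $\gamma=1$. ∎

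### C. Proof of Theorem 1

If $\rho$ does not depend on $g$, then neither does $Q_P$, and it is supermodular. The other sufficiency claims are Lemma 1.

For necessity, take a state-independent prior and let $\nu$ be uniform on $\mathcal S$.

*Step 1: $D_s$ is increasing in $s$.* The model $R_P=1\{a\ge k\}$, $P(\cdot|s,a)=\nu$ satisfies (A1)–(A5) and (A7). It has $Q_P=\bar\rho_k(s,g)+\text{const}$. So $\bar\rho_k$ must be supermodular. This proves (b).

*Step 2: in (a), $D_s$ is independent of $s$.* Let $\omega=1/(4|\mathcal S|)$ and $0\le\varepsilon\le\omega$. For states $i,j\ge1$ and actions $k,l\ge1$, take $R_P=1\{s\ge j\}$ and

$$P(\cdot|s,a)=\nu-\omega1\{a\ge k\}(e_j-e_{j-1})+\varepsilon1\{s\ge1\}1\{a\ge l\}(e_i-e_{i-1}).$$

All entries are positive and (A1)–(A5) hold. Normalize $v$ by $\nu\cdot v=J$ and write $z_m=v(m)-v(m-1)$. Then $v(s)=\max_gQ_P(s,g)$, where

$$Q_P(s,g)=1\{s\ge j\}-\omega z_j\bar\rho_k(s,g)+\varepsilon z_i1\{s\ge1\}\bar\rho_l(s,g).\tag{5}$$

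This fixed-point equation for $v$ is a sup-norm contraction with modulus at most $4\omega<1$. So $v$ is continuous in $\varepsilon$.

At $\varepsilon=0$, equation (5) gives $|z_j-1|\le\omega|z_j|$, so $z_j>0$. Supermodularity of (5) then forces $D_s(g,k)$ to be decreasing in $s$. Together with Step 1, this shows that $D_s=D$ is independent of $s$.

*Step 3: $\rho$ cannot depend on both arguments.* Suppose it does. Then $D(g,l)>0$ for some $g$ and $l$. Also, for some $k$ and $i$,

$$\bar\rho_k(i,\cdot)-\bar\rho_k(i-1,\cdot)=d>0,$$

where $d$ is the same for all signals by Step 2.

Since $|\mathcal S|\ge3$, we can choose $j\ge1$ with $j\ne i$. At $\varepsilon=0$, equation (5) gives $z_i=-\omega z_jd<0$. So $z_i<0$ for small $\varepsilon>0$ as well. The mixed difference of (5) over states $0,1$ and signals $g,g+1$ is then $\varepsilon z_iD(g,l)<0$, a contradiction. ∎

### D. Proof of Theorem 2

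For $\lambda\ge0$, the reward $R_P+\lambda R_A$ satisfies (A1′) and (A2). Lemma 1(i) shows that every $Q_\lambda$ is supermodular. This proves (b).

**Lemma 2.** *For each $c\in[\underline J,\overline J]$ there is an ordered rule $\pi_c$, greedy for $Q_{\lambda_c}$, with $J_A(\pi_c)\ge c$ and $J_P(\pi_c)=F(c)$. It randomizes at one pair at most, between two actions, and can be computed in polynomial time.*

*Proof.* The function $L(\lambda)$ is the maximum of $J_P(f)+\lambda J_A(f)$ over the finitely many deterministic rules $f$. So it is convex and piecewise linear, with last slope $\overline J\ge c$. Hence $\lambda_c$ exists and is either zero or a breakpoint. The slope to its right is at least $c$. If $\lambda_c>0$, the slope to its left is less than $c$.

Take $\lambda$ in the interior of a linear piece, and let $f$ be the largest maximizer of $Q_\lambda$. It is increasing in $(s,\theta)$. Its line lies below $L$ and touches $L$ at an interior point of the piece, so the two agree on the closed piece.

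The piece to the right of $\lambda_c$ thus gives an increasing $f^+$ that is optimal at $\lambda_c$ and has $J_A(f^+)\ge c$. If $\lambda_c=0$, take $\pi_c=f^+$. Otherwise the piece to the left gives an increasing $f^-$ that is optimal at $\lambda_c$ and has $J_A(f^-)<c$. Both are greedy for $Q_{\lambda_c}$ by (F2).

Change $f^-$ into $\max(f^-,f^+)$ one pair at a time, in decreasing lexicographic order. The pairs already treated form an upper set, so every intermediate map is increasing. Do the same from $f^+$ and reverse that sequence. This gives a path of increasing greedy maps from $f^-$ to $f^+$.

Two consecutive maps $f,f'$ on the path satisfy $J_A(f)<c\le J_A(f')$. Mix them at the one pair $(s,\theta)$ where they differ. The expected reward and the expected length of a cycle from $s$ back to $s$ are both affine in the mixing weight, and $J_A$ is their ratio. So solving a linear equation gives a weight with $J_A=c$.

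The resulting rule is ordered, because $f$ and $f'$ are increasing and agree elsewhere. It is greedy, so $J_P=L(\lambda_c)-\lambda_cc=F(c)$.

It remains to bound the running time. The value $\underline J$ is that of an MDP. Problem (2) is the linear program that minimizes $J-\lambda c$ over $(\lambda,J,v,m)$ subject to $\lambda\ge0$ and

$$J+v(s)\ge\sum_\theta\mu_s(\theta)m(s,\theta),\qquad m(s,\theta)\ge(R_P+\lambda R_A)(s,\theta,a)+Pv(s,a).$$

A second linear program finds the least optimal $\lambda$. All $J_P(f)$ and $J_A(f)$, and hence all breakpoints, have polynomial bit length. So $\lambda_c\pm2^{-p}$ lie inside the adjacent pieces for a suitable polynomial $p$. Finally, the path has at most $2|\mathcal S||\Theta|$ steps. ∎

Scale the rewards to $[0,1]$ and put $K=2H+2$. Let $\bar R_A(s,a)$ be the mean of $R_A$ under $\mu_s$. Let $w$, with values in $[0,H]$, solve the uninformed agent's equation

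$$\underline J+w(s)=\max_a[\bar R_A(s,a)+Pw(s,a)].$$

**Lemma 3.** *Let $J_A(\pi)\ge\underline J+\delta$ with $\delta\ge0$, and let $\eta=\delta/(6H+4)$. Against $\sigma(\pi,\eta)$, every policy satisfies*

$$U_A^T\le TJ_A(\pi)+3H+2-\mathbb E N_{\rm dev}-\tfrac\delta2\,\mathbb E N_{\rm off},$$

*where $N_{\rm dev}$ and $N_{\rm off}$ count the disobeyed recommendations and the off steps among the first $T$ steps.*

*Proof.* Let $u$, with values in $[0,H]$, be the agent's relative value under $\pi$. Define $\Phi(s,\text{on})=u(s)$ and $\Phi(s,\text{off})=w(s)-K$. We bound the conditional mean of $R_A+\Phi_{t+1}-\Phi_t$.

In an on step, obedience gives mean $J_A(\pi)$. For every $\theta$ and every $a\ne g$,

$$R_A(s,\theta,a)+Pw(s,a)-K\le-1\le R_A(s,\theta,g)+Pu(s,g)-1.$$

So the mean is at most $J_A(\pi)$ minus the probability of disobeying.

In an off step, the action is independent of the current $\theta$ given the past. The mean is at most

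$$\max_a[\bar R_A(s,a)+Pw(s,a)]-w(s)+\eta(K+H)=\underline J+\tfrac\delta2\le J_A(\pi)-\tfrac\delta2 .$$

Sum over $t$ and use $-K\le\Phi\le H$. ∎

We now complete the proof. Put

$$\Gamma_t=\max_aQ^*(s_t,\theta_t,a)-Q^*(s_t,\theta_t,a_t)\ge0.$$

Since $\theta_t\sim\mu_{s_t}$ given the past, equation (1) telescopes. For every strategy and every policy,

$$U_P^T=TJ^*-\lambda^*\big(U_A^T-T\underline J\big)-\sum_{t<T}\mathbb E\Gamma_t+O(1).\tag{6}$$

The agent can ignore all signals, so a best response has $U_A^T\ge T\underline J-o(T)$. Then (6) gives (a).

Take $\pi^*=\pi_{\underline J}$. Lemma 3 with $\delta=0$ shows that obedience is a best response to $\sigma(\pi^*,0)$. Lemma 2 gives the rest of (c).

An ordered rule is stochastically increasing, so Lemma 1(ii) gives (d).

For (e), strictness in (A2) makes $Q^*$ strictly supermodular, so every selection of maximizers is increasing. If a best response gives the principal $J^*$, then (6) forces $\sum_{t<T}\mathbb E\Gamma_t=o(T)$. The claim follows because $\Gamma_t$ takes finitely many values. ∎

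### E. Proof of Theorem 3

*Step 1: construction.* Take a graph on $\{1,\dots,n\}$ with neighbour sets $N(i)$. Loops are allowed, and a vertex with a loop belongs to no independent set. Let $\alpha$ be the largest size of an independent set. For $0<\zeta\le1/(4n)$ put

$$M=(n+1)^2,\qquad\beta=\frac{\zeta}{n+3},\qquad\varepsilon=\frac{\beta}{25M^2},\qquad\tau=\varepsilon\left(M+\tfrac12\right).$$

The $2n+3$ states are

$$b<c_1<\dots<c_n<d_1<\dots<d_n<y<z.$$

Action 0 pays the agent 0. Action 1 pays $-2$ when $\theta=0$. When $\theta=1$, action 1 pays $-2$ at $b$, $-\tau$ at each $c_i$, and $2$ elsewhere. With $R_P=a$ and the uniform prior, (A1)–(A3), (B1) and (B2) hold.

Let $\nu(c_i)=(1-\zeta)/n$, and let $\nu=\beta$ on the other states. Set $P(\cdot|s,a)=\nu+a\varepsilon\Delta_s$, where

$$
\begin{aligned}
\Delta_b&=0,\\
\Delta_{c_i}&=M(e_z-e_y)+(n+1)i\,(e_y-e_b)+(e_{d_i}-e_b)-\sum_{j\in N(i)}(e_{d_j}-e_b),\\
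\Delta_{d_j}&=\Delta_y=M(e_z-e_b),\\
\Delta_z&=M(e_z-e_b)+e_{c_n}-e_{c_1}.
\end{aligned}
$$

Each $\Delta_s$ has sum zero and positive mass at most $2M$. Since $2M\varepsilon<\beta$, all transition probabilities are positive.

Consider tail sums that start above $b$. For $\Delta_{c_i}$, the tail starting at $z$ equals $M$. The others lie in $[(n+1)i-n,\ (n+1)i+1]\subseteq[1,M]$, and each such interval ends where the next begins. For $\Delta_{d_j}$ and $\Delta_y$ all these tails equal $M$, and for $\Delta_z$ they are at least $M$. So the tails are nonnegative and increasing in $s$. This gives (A4), (A5) and (A7).

From any state and action, the next state is $c_i$ with probability in $[1/(2n),1/n]$. It lies outside $\{c_1,\dots,c_n\}$ with probability $\zeta$, and it is $z$ with probability at least $\beta$.

*Step 2: upper bound.* Fix a Markovian strategy $\pi$. Normalize the agent's optimal relative value $h$ so that $\nu\cdot h$ equals its optimal average reward. With $x_s=\varepsilon\Delta_s\cdot h$, its optimality equation is

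$$h(s)=\sum_g\Big[\tfrac12\sum_\theta\pi(g|s,\theta)\big(R_A(s,\theta,1)+x_s\big)\Big]^+.\tag{7}$$

Let $X=\max_s|x_s|$. Then $0\le h\le1+X$, so $X\le2M\varepsilon(1+X)$. Hence $X\le\xi:=4M\varepsilon$, and $M\xi<1/6$. Also $h(b)=0$, so

$$x_{c_i}/\varepsilon=Mh(z)-\big(M-(n+1)i\big)h(y)+h(d_i)-\sum_{j\in N(i)}h(d_j).\tag{8}$$

Let $I=\{i:x_{c_i}\ge\tau\}$. For $i\in I$, equation (8) gives

$$h(d_i)-\sum_{j\in N(i)}h(d_j)\ge\tfrac12-M\xi>0.$$

If $i,j\in I$ were adjacent, or if $i=j$ had a loop, we would get $h(d_i)>h(d_j)>h(d_i)$. So $I$ is independent.

For $i\notin I$, action 1 at $c_i$ is worse than action 0 by at least $\tau-x_{c_i}>0$ after every signal. Telescoping the agent's optimality equation shows that a best response takes it $o(T)$ times in expectation. So $\pi$ earns at most $\alpha/n+\zeta$.

*Step 3: lower bound.* Let $I_0$ be a largest independent set. Reveal $\theta$ at every $c_i$, at $z$, and at $d_i$ for $i\in I_0$. Reveal nothing elsewhere.

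By (7), $h\ge1-\xi$ at $z$ and at these $d_i$, while $h\le\xi$ at $y$ and at the other $d_j$. For $i\in I_0$, equation (8) gives

$$x_{c_i}/\varepsilon\ge M+1-3M\xi>M+\tfrac12.$$

So the agent takes action 1 at $c_i$ when $\theta=1$, and the principal earns at least $\alpha/(4n)$. Replace each signal by the action it induces. The same $h$ still solves (7), so the resulting rule is persuasive without memory.

*Step 4: part (a).* Take $n=1$ with a loop. Then $\alpha=0$, so Markovian strategies earn at most $\zeta$.

Action 1 has nonpositive prior mean reward in every state, so $\underline J=0$. The rule that recommends 0 at $b$ and $a=\theta$ elsewhere has $J_A\ge\beta-\tau/2\ge0$ and $J_P\ge(1-\zeta)/2$. Lemma 3 and Theorem 2(a) give $J^*\ge1/4$.

*Step 5: part (b).* Take $n=2$, with vertex 1 isolated and a loop at vertex 2. Step 3 gives a rule with $J_P\ge1/8$.

Let $\pi$ be persuasive without memory with $J_P(\pi)>\zeta$, and let $q_s$ be its probability of recommending 1 at $s$. Step 2 gives $q_{c_2}=0$, and hence $q_{c_1}>0$. So $\pi$ is not stochastically increasing in $s$.

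Normalize the principal's relative value by $\nu\cdot v=J_P(\pi)$. Then $v(s)=q_s(1+\varepsilon\Delta_s\cdot v)$. The number $X'=\max_s|\varepsilon\Delta_s\cdot v|$ satisfies $X'\le4M\varepsilon(1+X')$, so $X'<1$. Thus $v(c_1)>0=v(c_2)$. Now

$$Q_P^\pi(s,\theta,1)-Q_P^\pi(s,\theta,0)=1+\varepsilon\Delta_s\cdot v .$$

From $s=y$ to $s=z$ this changes by $\varepsilon(v(c_2)-v(c_1))<0$. So $Q_P^\pi$ is not supermodular.

*Step 6: part (c).* For a graph without loops take $\zeta=1/(4n)$. The model has polynomial size, and its optimal Markovian payoff lies in $[\alpha/(4n),2\alpha/n]$. For every $\epsilon>0$, approximating $\alpha$ within $n^{1-\epsilon}$ is NP-hard [15]. Since $|\mathcal S|=2n+3$, the claim follows. ∎

### F. Proof of Theorem 4

Write $c=\underline J+\delta$ and $\pi=\pi_c$, and keep $u$, $w$ and $K$ from Lemma 3.

*Part (a).* Since $\lambda_c\le\lambda_{\overline J}$,

$$J_P(\pi)=L(\lambda_c)-\lambda_c\underline J-\lambda_c\delta\ge J^*-\lambda_{\overline J}\,\delta.$$

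Let $\gamma\in[1-\eta,1]$, where $\gamma=1$ stands for the average criterion. Note that $\gamma\ge3/4$. Subtract $J_A(\pi)$ from the agent's rewards. The value of obedience is $u_1=u$ for $\gamma=1$, and otherwise

$$u_\gamma(s)=u(s)-(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E\,u(s_{t+1}).$$

In both cases $|u_\gamma|\le H$. Let $\phi$ be the fixed point of the monotone contraction

$$(B\phi)(s)=\max_a\big[\bar R_A(s,a)-J_A(\pi)+\gamma(1-\eta)P\phi(s,a)+\gamma\eta Pu_\gamma(s,a)\big].$$

Using $w\ge0$ and $\gamma(1-\eta)\ge1-2\eta$, we get

$$B(w-K)\le w-K-\delta+\eta(2K+H)\le w-K.$$

So $\phi\le w-K$.

Use $u_\gamma$ and $\phi$ as the continuation values of the on and off modes. Obeying is worth at least $-J_A(\pi)-\gamma H$. Disobeying is worth at most $1-J_A(\pi)+\gamma(H-K)$. The difference is at least $2\gamma-1\ge1/2$. Hence $(u_\gamma,\phi)$ solves the agent's optimality equation, with the stated margin.

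*Part (b).* Obedience gives the agent at least $TJ_A(\pi)-H$. Put $N=N_{\rm dev}+N_{\rm off}$. If the regret is at most $r$, Lemma 3 gives

$$\mathbb EN\le 2(r+4H+2)/\delta.$$

Let $v$, with values in $[0,H]$, be the principal's relative value under $\pi$. In each of the $N$ exceptional steps, $R_P+Pv$ is at most $1+H$ below its value under an action drawn from $\pi$. Telescoping gives

$$U_P^T\ge TJ_P(\pi)-H-(1+H)\,\mathbb EN.$$

Combine these two bounds with part (a).

*Part (c).* Fix a strategy. Let $\rho_1$ maximize $U_A^T$, and let $\rho_0$ be the uninformed policy in the statement. Put $Y=U_A^T(\rho_1)-U_A^T(\rho_0)\ge0$. We have

$$U_A^T(\rho_0)=T\underline J+O(1),\qquad U_P^T(\rho_0)=T(J^*-\kappa)+O(1).$$

By (6), $U_P^T(\rho_1)\le TJ^*-\lambda^*Y+O(1)$.

If $Y\ge\sqrt{rT}$, use $\rho_1$, which has no regret. Otherwise toss a coin at the start, and use $\rho_0$ with probability $\sqrt{r/T}$ and $\rho_1$ with the remaining probability. The regret is $Y\sqrt{r/T}\le r$, and $U_P^T\le TJ^*-\kappa\sqrt{rT}+O(1)$. ∎
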